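\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\sxc}{\operatorname{sxc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gw}{\operatorname{w}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\renewcommand{\phi}{\varphi}

\title[Sharp Counting Bounds for Extension Complexity]{Sharp Counting Bounds for the Extension Complexity of Families of Polytopes}
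\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a family of polytopes in the $d$-dimensional unit ball that have semidefinite extension complexity at most $k$ and pairwise Hausdorff distance at least $\eps$. We show that the logarithm of its cardinality is $O((k^4+dk)\log(4/\eps))$. This strengthens a theorem of Averkov, Kaibel \& Weltge by removing a factor $d$ from the quartic term and by making the logarithmic factor independent of $k$. For all $d\ge k\ge 2$ and all $\eps$ below an absolute constant, we construct families that attain the new bound up to a constant factor.

Both results extend to block-diagonal formulations. For formulations with $\ell$ linear inequalities and $d\ge 1+\log\ell$, our bounds match if in addition $\eps\le 1/\log\ell$, and otherwise differ by a factor $O(\log\log\ell)$.

As an application, almost every $0/1$-polytope in $\R^d$ has semidefinite extension complexity $\Omega\bigl((2^d/\log d)^{1/4}\bigr)$.
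\end{abstract}

\maketitle

\section{Introduction}

Let $\cS^k$ be the space of real symmetric $k\times k$ matrices, and write $X\succeq 0$ if $X\in\cS^k$ is positive semidefinite. An \emph{extended formulation} of a polytope $P\subseteq\R^d$ \emph{with $\ell$ linear matrix inequalities (LMIs) of size $m$} is a description
\begin{equation}\label{eqEF}
P=\phi(Q),\qquad Q=\{x\in\R^n : M(x)\succeq 0\},
\end{equation}
in which $\phi:\R^n\to\R^d$ and $M:\R^n\to\cS^{\ell m}$ are affine and $M(x)$ is block-diagonal with $\ell$ blocks of size $m$. The least possible $m$ for $\ell=1$ is the \emph{semidefinite extension complexity} $\sxc(P)$. The least possible $\ell$ for $m=1$ is the \emph{linear extension complexity} $\xc(P)$. Both are set to zero if $P$ has at most one point.

Lower bounds on these quantities come either from the structure of particular polytopes, as in \cite{LRS15,KL26}, or from counting. The counting method was introduced by Rothvoß~\cite{Rothvoss13} for $0/1$-polytopes, adapted to polygons by Fiorini, Rothvoß \& Tiwary~\cite{FRT12}, and extended to LMIs by Briët, Dadush \& Pokutta~\cite{BDP15}. Averkov, Kaibel \& Weltge~\cite[Thm.~1]{AKW} unified these results as follows. If the members of a family $\cP$ lie in the Euclidean ball $\rho\ball^d$, have pairwise Hausdorff distance at least $\Delta$, and have extended formulations with $\ell$ LMIs of size $m$, then
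\begin{equation}\label{eqAKW}
\log|\cP|\le 8\,d\,\ell^2m^4\Bigl(\log\frac{4\rho}{\Delta}+\log\log|\cP|\Bigr).
\end{equation}
To our knowledge, this is the best bound available for general families. We prove the following stronger one.

\begin{thm}\label{thmMain}
There are absolute constants $C,c>0$ with the following property. Let $\rho,\Delta>0$, and let $\cP$ be a finite family of at least two polytopes of positive dimension in $\rho\ball^d$ whose pairwise Hausdorff distances are at least $\Delta$. If all members of $\cP$ have extended formulations with $\ell$ LMIs of size $m$, then
\begin{equation}\label{eqMain}
\log|\cP|\le C\,(\ell^2m^4+d\ell m)\log\frac{4\rho}{\Delta}+C\,\ell^2m^4\log\Bigl(1+\frac{\log\ell}{m}\Bigr).
\end{equation}
Consequently,
\[
\max_{P\in\cP}\sxc(P)\ge c\min\Bigl\{\sqrt[4]{H},\frac Hd\Bigr\}
\qquad\text{and}\qquad
\max_{P\in\cP}\xc(P)\ge c\min\Bigl\{\sqrt{H'},\frac{H'}d\Bigr\},
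\]
where
\[
H:=\frac{\log|\cP|}{\log(4\rho/\Delta)}
\qquad\text{and}\qquad
H':=\frac{\log|\cP|}{\log\bigl(4\rho/\Delta+\log\log|\cP|\bigr)}.
\]
\end{thm}

Up to the value of the constant, \eqref{eqMain} implies \eqref{eqAKW}. The dimension no longer multiplies $\ell^2m^4$. The term $\log\log|\cP|$ disappears in the semidefinite case and is replaced by a triple logarithm in the linear case. Our second result shows that the first summand of \eqref{eqMain} is best possible, even when $\rho/\Delta$ is a constant.

\begin{thm}\label{thmSharp}
There are absolute constants $c,\eps_0>0$ with the following property. Let $\ell m\ge2$, $d\ge m+\log\ell$ and $0<\eps\le\eps_0$. Then $\ball^d$ contains a family $\cP$ of polytopes of positive dimension and pairwise Hausdorff distance at least $\eps$, each having an extended formulation with $\ell$ LMIs of size $m$, such that
\[
\log|\cP|\ge c\,(\ell^2m^4+d\ell m)\log\frac1\eps .
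\]
\end{thm}

In this range of parameters, the two theorems match up to a constant factor whenever $\log\ell\le m/\eps$. In particular, for $d\ge k\ge2$ and $\eps\le\eps_0$, a largest $\eps$-separated family of polytopes $P\subseteq\ball^d$ of positive dimension with $\sxc(P)\le k$ has cardinality
\[
(1/\eps)^{\Theta(k^4+dk)}.
\]
We do not know whether the second summand of \eqref{eqMain} is needed when $\log\ell$ is much larger than $m/\eps$. It affects the bound by a factor of at most $O(\log\log\ell)$. We also make no claim of optimality for $d<m+\log\ell$.

Let us indicate where the difficulty lies. A formulation has $O(\ell^2m^4+d\ell m^2)$ coefficients, so an additive dependence on $d$ can already be extracted from the proof in~\cite{AKW}. The logarithmic factor is a different matter. The proofs in \cite{Rothvoss13,BDP15,AKW} specify each coefficient up to an error that is inverse polynomial in the size of the formulation, which takes about $\log(\ell m)$ bits. Theorem~\ref{thmMain} says that, for a single LMI and fixed $\rho/\Delta$, a bounded number of bits per coefficient suffices.

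To achieve this, we represent a formulation by a pair of orthogonal subspaces, one containing the primal and the other the dual solutions (Section~\ref{secCenter}). As in \cite{Rothvoss13}, we then select and round a few solutions of maximum volume. However, we round them only to constant accuracy, and we do so on both sides. The new observation is that orthogonality gives two different bounds on the resulting error. Together they confine the error to a set so small that it can be encoded as well (Section~\ref{secProof}).

Section~\ref{secApplications} contains applications to $0/1$-polytopes. For a random one, the lower bound $2^{d/4}/(3\sqrt d)$ on $\sxc(P)$ from \cite[Cor.~8]{AKW} improves to $\Omega(2^{d/4}/\sqrt[4]{\log d})$. We also obtain the bound $\Omega(\sqrt[4]{dN})$ for $0/1$-polytopes with $N$ vertices drawn from a code. A bound of this order was proved by Gouveia, Robinson \& Thomas~\cite{GRT15} for polytopes with algebraically independent vertex coordinates.

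Theorem~\ref{thmSharp} is proved in Section~\ref{secSharp} by storing a table of vectors in the coefficients of a formulation. Splitting the address of a table entry into parts is a classical device of circuit complexity. It was used for linear formulations by Hrubeš \& Talebanfard~\cite{HT}; see Kwan, Sauermann \& Zhao~\cite{KSZ22} for other linear formulations of square-root size. Our task is to read the table through LMIs with error constants that do not depend on its size, and to do so in such a way that the resulting set is a polytope.

\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and take logarithms to the base $2$. The origin is $o$, the identity matrix is $\id$, and the standard unit vectors are $e_1,e_2,\dots$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_*$ is the sum of the singular values. With $h_P(v):=\max_{u\in P}\langle u,v\rangle$, the Hausdorff distance of two polytopes is
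\[
\dist(P,P')=\max_{v\in\ball^d}|h_P(v)-h_{P'}(v)|.
\]
All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

The letter $g$ denotes a standard Gaussian vector in the Euclidean space at hand, and $\gw(K):=\E\max_{a\in K}\langle g,a\rangle$ is the \emph{Gaussian width} of a non-empty compact set $K$. We use three standard facts; see \cite[Ch.~7]{Vershynin18} and \cite[Thm.~II.13]{DS01}.
\begin{itemize}
\item[(G1)] (Sudakov) The set $K$ can be covered by $2^{O(\gw(K)^2)}$ balls of radius one.
\item[(G2)] (Sudakov--Fernique) If two centered Gaussian processes satisfy $\E(\xi_s-\xi_t)^2\le\E(\zeta_s-\zeta_t)^2$ for all indices $s,t$, then $\E\sup_t\xi_t\le\E\sup_t\zeta_t$.
\item[(G3)] A standard Gaussian $N\times n$ matrix with $N\ge n$ has expected norm at most $\sqrt N+\sqrt n$. For $t>0$, with probability at least $1-2e^{-t^2/2}$ all its singular values differ from $\sqrt N$ by at most $\sqrt n+t$.
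\end{itemize}

\section{Centering of extended formulations}\label{secCenter}

Put $k:=\ell m$. Let $\cV\subseteq\cS^k$ be the space of block-diagonal matrices with $\ell$ blocks of size $m$, equipped with the inner product $\langle X,Y\rangle:=\frac1k\tr(XY)$. For $r\in\N$, consider the following subset of the Euclidean space $\cV\times\R^r\times\R$:
\[
K_r:=\{X\in\cV : X\succeq0,\ \langle X,\id\rangle\le2\}\times\ball^r\times[-1,1].
\]
We attach a subspace to every formulation in such a way that distances between polytopes are controlled by inner products of points of $K_r$. This is a form of the factorization theorem for cone lifts~\cite{GPT13}. Passing to the analytic center plays the role of the rescaling in \cite{BDP15}.

\begin{lem}\label{lemSubspace}
To every polytope $P\subseteq\ball^r$ of positive dimension that has an extended formulation with $\ell$ LMIs of size $m$, one can assign a linear subspace $L(P)$ of $\cV\times\R^r\times\R$ such that any two such polytopes $P,P'$ satisfy
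\[
\max_{v\in\ball^r}\bigl(h_P(v)-h_{P'}(v)\bigr)\le\max\{\langle a,b\rangle : a\in K_r\cap L(P),\ b\in K_r\cap L(P')^\perp\}.
\]
\end{lem}

\begin{proof}
By \cite[Thm.~5]{AKW}, $P$ has a formulation \eqref{eqEF} with the same $\ell$ and $m$ in which $Q$ is compact and $M(o)=\id$. Let $x_0$ maximize $\det M(x)$ over $Q$. Then $M(x_0)$ is positive definite, so $x_0$ is an interior point of $Q$. Replacing $M(x)$ by $M(x_0)^{-1/2}M(x)M(x_0)^{-1/2}$ preserves $Q$ and the block structure, and so we may assume $M(x_0)=\id$. The derivative of $\det M$ at $x_0$ in direction $x-x_0$ is $\tr(M(x)-\id)$, and it vanishes. Hence $\langle M(x),\id\rangle=1$ for all $x$.

The formulation is strictly feasible. By semidefinite duality, for every $v\in\ball^r$ there is a matrix $Y_v\in\cV$ with $Y_v\succeq0$ and
\begin{equation}\label{eqDual}
h_P(v)-\langle\phi(x),v\rangle=\langle M(x),Y_v\rangle\qquad\text{for all }x.
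\end{equation}
Taking $x=x_0$ gives $\langle Y_v,\id\rangle\le2$. For $u\in P$, choose $x\in Q$ with $\phi(x)=u$ and let $X_u:=M(x)$. The points
\[
a_u:=(X_u,u,1)\qquad\text{and}\qquad b_v:=(Y_v,v,-h_P(v))
\]
belong to $K_r$, and $\langle a_u,b_v\rangle=0$ by \eqref{eqDual}. Let $L(P)$ be the span of all $a_u$. Then all $b_v$ lie in $L(P)^\perp$.

If $Y'_v$ and $b'_v$ are the corresponding objects for $P'$, then
\[
\langle a_u,b'_v\rangle=\langle X_u,Y'_v\rangle+\langle u,v\rangle-h_{P'}(v)\ge\langle u,v\rangle-h_{P'}(v).
\]
Maximizing over $u\in P$ and $v\in\ball^r$ proves the assertion.
\end{proof}

\begin{lem}\label{lemWidth}
Let $r\le k$ and $D:=\dim\cV+r+1$. Then $\frac12\ell m^2\le D\le3\ell m^2$ and
\[
\gw(K_r)=O\Bigl(\sqrt{D\bigl(1+\tfrac{\log\ell}{m}\bigr)}\Bigr).
\]
\end{lem}

\begin{proof}
The bounds on $D$ follow from $\dim\cV=\ell m(m+1)/2$. A standard Gaussian vector $g$ of $\cV$ has the blocks $\sqrt k\,(A_i+A_i^\top)/2$, where $A_1,\dots,A_\ell$ are independent standard Gaussian $m\times m$ matrices. By (G3), $\max_i\|A_i\|$ exceeds $2\sqrt m+t$ with probability at most $2\ell e^{-t^2/2}$. Thus $\E\|g\|=O(\sqrt{k(m+\log\ell)})$, where $\|g\|$ is the operator norm. Since $\langle g,X\rangle\le\|g\|\langle\id,X\rangle$ for $X\succeq0$, we get $\gw(K_r)\le2\,\E\|g\|+\sqrt r+1$. It remains to use $km\le 2D$.
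\end{proof}

\section{Proof of the main theorem}\label{secProof}

We need two auxiliary facts. The first is the existence of small volumetric spanners, due to Hazan \& Karnin~\cite{HK16}. We include the exchange argument of Bhaskara, Mahabadi \& Vakilian~\cite{BMV23}.

\begin{lem}\label{lemSpanner}
For every non-empty compact set $S\subseteq\R^D$ there is a $D\times2D$ matrix $F$ whose columns belong to $S$ and which satisfies $S\subseteq F\ball^{2D}$.
\end{lem}

\begin{proof}
The case $S=\{o\}$ is trivial. Otherwise identify the span of $S$ with $\R^n$, where $1\le n\le D$, and put $q:=2D$. Choose $f_1,\dots,f_q\in S$, with repetitions allowed, that maximize the determinant of $A:=\sum_if_if_i^\top$. Let $F$ have these columns. Fix $a\in S$, and put $\tau:=a^\top A^{-1}a$ and $\tau_i:=f_i^\top A^{-1}f_i$. Exchanging $f_i$ for $a$ multiplies the determinant by
\[
(1+\tau)(1-\tau_i)+(a^\top A^{-1}f_i)^2,
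\]
so this number is at most one. Summing over $i$ and using $\sum_i\tau_i=n$ gives $(1+\tau)(q-n)+\tau\le q$, whence $\tau\le1$. The vector $\lambda:=F^\top A^{-1}a$ satisfies $F\lambda=a$ and $\|\lambda\|^2=\tau$.
\end{proof}

The second fact is a standard volume estimate.

\begin{lem}\label{lemCover}
Let $\nu$ be a seminorm on $\R^N$, and let $R,\theta>0$ satisfy $R\cdot\E\,\nu(g)\le\theta\sqrt N$.
\begin{itemize}
\item[(a)] The set $S:=\{x\in R\ball^N:\nu(x)\le3\theta\}$ has at least half the volume of $R\ball^N$.
\item[(b)] For $0<\delta\le\theta$, the ball $R\ball^N$ can be partitioned into at most $(48\theta/\delta)^N$ sets of $\nu$-diameter at most $\delta$.
\end{itemize}
\end{lem}

\begin{proof}
The length and the direction of $g$ are independent, and $\E\|g\|\ge N^{-1/2}\sum_i\E|g_i|\ge\frac23\sqrt N$. So the average of $\nu$ over $R\ball^N$ is at most $\frac32\theta$, and (a) follows from Markov's inequality.

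For (b), put $t:=\delta/(12\theta)$ and take a maximal collection of disjoint translates $x_i+tS$ with $x_i\in R\ball^N$. They lie in $2R\ball^N$, so by (a) there are at most $2(2/t)^N\le(48\theta/\delta)^N$ of them. As $S$ is convex and symmetric, the sets $x_i+2tS$ cover $R\ball^N$. Each has $\nu$-diameter at most $12t\theta=\delta$.
\end{proof}

The next statement is the core of the proof. For $K=\ball^D$ it is the familiar entropy bound for Grassmannians in the operator norm; see Szarek~\cite{Szarek}. The point is that the radius of $K$, which is large in our application, does not enter.

\begin{thm}\label{thmSubspaces}
Let $K\subseteq\R^D$ be compact with $o\in K$ and $\gw(K)\le\omega\sqrt D$, where $\omega\ge1$. For $0<\eps\le1$, the linear subspaces of $\R^D$ can be partitioned into $(2\omega/\eps)^{O(D^2)}$ classes such that any $L,L'$ in the same class satisfy
\[
|\langle a,b\rangle|\le\eps\qquad\text{for all }a\in K\cap L\text{ and }b\in K\cap(L')^\perp.
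\]
\end{thm}

\begin{proof}
Replacing $K$ by $K/\omega$ and $\eps$ by $\eps/\omega^2$, we may assume $\omega=1$. Put $q:=2D$ and $\delta:=\sqrt{\eps/2}\le1$. For every subspace $L$, let $F_L$ and $G_L$ be the $D\times q$ matrices that Lemma~\ref{lemSpanner} provides for $K\cap L$ and $K\cap L^\perp$, respectively. Then
\begin{equation}\label{eqOrth}
F_L^\top G_L=0.
\end{equation}

\emph{Step 1: a coarse partition.}
By (G1), $K$ is covered by $2^{O(D)}$ unit balls. Hence the $D\times q$ matrices with columns in $K$ are covered by $2^{O(D^2)}$ balls of radius $\sqrt q$ in the Frobenius norm. By (G3), Lemma~\ref{lemCover}(b) applies to each of these balls, with $\nu$ the operator norm, $N=Dq$, $R=\sqrt q$ and $\theta=3$. We can therefore partition the subspaces into $(2/\eps)^{O(D^2)}$ coarse classes, within each of which
\begin{equation}\label{eqCoarse}
\|F_L-F_{L'}\|\le\delta\qquad\text{and}\qquad\|G_L-G_{L'}\|\le\delta.
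\end{equation}
It suffices to subdivide one coarse class. Fix a member $L_0$ of it, write $F:=F_{L_0}$ and $G:=G_{L_0}$, and put $Z_L:=F_L^\top G$ for every $L$ in the class. By \eqref{eqOrth} for $L'$,
\begin{equation}\label{eqExpand}
F_L^\top G_{L'}=Z_L-Z_{L'}+(F_L-F_{L'})^\top(G_{L'}-G).
\end{equation}
The last term has norm at most $\delta^2=\eps/2$. It remains to control $Z_L-Z_{L'}$.

\emph{Step 2: two bounds on $Z_L$.}
Applying \eqref{eqOrth} once to $L_0$ and once to $L$ gives
\begin{equation}\label{eqTwo}
Z_L=(F_L-F)^\top G=F_L^\top(G-G_L).
\end{equation}
Let $(s_i)_{i\in[q]}$ and $(t_j)_{j\in[q]}$ be orthonormal eigenbases of $F^\top F$ and $G^\top G$, respectively, and define
\[
\alpha_i:=\sqrt{1+\|Fs_i\|^2},\qquad\beta_j:=\sqrt{1+\|Gt_j\|^2},\qquad\gamma_{ij}:=\min\{\alpha_i,\beta_j\}.
\]
By \eqref{eqCoarse} and the two expressions in \eqref{eqTwo}, the numbers $z_{ij}:=s_i^\top Z_Lt_j$ satisfy
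\[
\sum_iz_{ij}^2=\|Z_Lt_j\|^2\le\beta_j^2
\qquad\text{and}\qquad
\sum_jz_{ij}^2=\|Z_L^\top s_i\|^2\le(\|Fs_i\|+1)^2\le2\alpha_i^2.
\]
Since $\gamma_{ij}^{-2}\le\alpha_i^{-2}+\beta_j^{-2}$, the $q\times q$ matrix $W_L:=(z_{ij}/\gamma_{ij})$ has Frobenius norm at most $\sqrt{3q}$.

\emph{Step 3: a seminorm with small Gaussian mean.}
Consider the compact sets
\[
\Lambda_F:=\{\lambda\in\ball^q:F\lambda\in K+\ball^D\},\qquad
\Lambda_G:=\{\mu\in\ball^q:G\mu\in K+\ball^D\},
\]
both of which contain $o$. Writing $\lambda_i:=\langle\lambda,s_i\rangle$ and $\mu_j:=\langle\mu,t_j\rangle$, we define a seminorm on $\R^{q\times q}$ by
\[
\nu(W):=\max_{\lambda\in\Lambda_F,\ \mu\in\Lambda_G}\Bigl|\sum_{i,j}\gamma_{ij}W_{ij}\lambda_i\mu_j\Bigr|.
\]
We estimate $\E\,\nu(g)$ by a weighted version of the usual proof of Chevet's inequality. Let $\xi_{\lambda,\mu}:=\sum_{i,j}\gamma_{ij}g_{ij}\lambda_i\mu_j$. From
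\[
\gamma_{ij}|\lambda_i\mu_j-\lambda'_i\mu'_j|\le\alpha_i|\lambda_i-\lambda'_i|\,|\mu_j|+\beta_j|\mu_j-\mu'_j|\,|\lambda'_i|
\]
and $\|\mu\|,\|\lambda'\|\le1$, we obtain
\begin{align*}
\E(\xi_{\lambda,\mu}-\xi_{\lambda',\mu'})^2
&\le2\sum_i\alpha_i^2(\lambda_i-\lambda'_i)^2+2\sum_j\beta_j^2(\mu_j-\mu'_j)^2\\
&=2\bigl(\|\lambda-\lambda'\|^2+\|F(\lambda-\lambda')\|^2+\|\mu-\mu'\|^2+\|G(\mu-\mu')\|^2\bigr).
\end{align*}
The right-hand side is the mean squared increment of the process
\[
\zeta_{\lambda,\mu}:=\sqrt2\,\bigl(\langle g^{(1)},\lambda\rangle+\langle g^{(2)},F\lambda\rangle+\langle g^{(3)},\mu\rangle+\langle g^{(4)},G\mu\rangle\bigr),
\]
where $g^{(1)},\dots,g^{(4)}$ are independent standard Gaussian vectors. As $\gw(K+\ball^D)\le2\sqrt D$, fact (G2) yields
\[
\E\max_{\lambda\in\Lambda_F,\ \mu\in\Lambda_G}\xi_{\lambda,\mu}\le2\sqrt2\,(\sqrt q+2\sqrt D)\le10\sqrt D.
\]
The maxima of $\xi$ and of $-\xi$ are non-negative and have the same distribution. Hence $\E\,\nu(g)\le20\sqrt D$.

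\emph{Step 4: the subdivision.}
By Step~3, Lemma~\ref{lemCover}(b) applies to $\nu$ with $N=q^2$, $R=\sqrt{3q}$ and $\theta=25$. In view of Step~2, the coarse class splits into at most $(2400/\eps)^{q^2}$ classes within which $\nu(W_L-W_{L'})\le\eps/2$.

Let $L,L'$ belong to one of these classes, and let $a\in K\cap L$ and $b\in K\cap(L')^\perp$. Write $a=F_L\lambda$ and $b=G_{L'}\mu$ with $\lambda,\mu\in\ball^q$. By \eqref{eqCoarse}, we have $\|F\lambda-a\|\le1$ and $\|G\mu-b\|\le1$. Thus $\lambda\in\Lambda_F$ and $\mu\in\Lambda_G$, and \eqref{eqExpand} gives
\[
|\langle a,b\rangle|\le|\lambda^\top(Z_L-Z_{L'})\mu|+\frac\eps2\le\nu(W_L-W_{L'})+\frac\eps2\le\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
After scaling, we have $\rho=1$ and $\Delta\le2$. Put $\eps:=\Delta/3$, $k:=\ell m$ and $r:=\min\{d,k\}$.

Every polytope $P$ of positive dimension satisfies $\sxc(P)\ge\dim(P)+1$; see \cite[Prop.~3.2]{GRT13}. So each $P\in\cP$ lies in an $r$-dimensional linear subspace, and we can write $P=U_P\tilde P$, where $U_P$ is a $d\times r$ matrix with orthonormal columns and $\tilde P:=U_P^\top P\subseteq\ball^r$. The polytope $\tilde P$ again has an extended formulation with $\ell$ LMIs of size $m$.

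The unit ball of any $N$-dimensional normed space can be partitioned into at most $(5/\eps)^N$ cells of diameter at most $\eps$. Fix such a partition for the operator norm on $\R^{d\times r}$. Fix also the partition given by Theorem~\ref{thmSubspaces} for $K=K_r$. By Lemma~\ref{lemWidth}, we have $D\le3\ell m^2$ and may take $\omega=O(\sqrt{1+(\log\ell)/m})$.

Label each $P\in\cP$ with the cell of $U_P$ and the class of $L(\tilde P)$. Suppose that $P$ and $P'$ have the same label. Applying Lemma~\ref{lemSubspace} to $\tilde P$ and $\tilde P'$ in both orders gives $\dist(\tilde P,\tilde P')\le\eps$. Therefore
\[
\dist(P,P')\le\|U_P-U_{P'}\|+\dist(\tilde P,\tilde P')\le2\eps<\Delta,
\]
and so $P=P'$. It follows that $|\cP|\le(5/\eps)^{dk}(2\omega/\eps)^{O(\ell^2m^4)}$, which is \eqref{eqMain}.

For $\ell=1$ and $m=\max_{P}\sxc(P)$, inequality \eqref{eqMain} reads $H\le C(m^4+dm)$. This gives the semidefinite bound. Now let $m=1$ and $\ell=\max_P\xc(P)$. If $\ell\ge\log|\cP|$, then $\ell\ge H'$. Otherwise $1+\log\ell\le4\rho/\Delta+\log\log|\cP|$, and \eqref{eqMain} yields $H'\le2C(\ell^2+d\ell)$. The linear bound follows in both cases.
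\end{proof}

\section{Applications}\label{secApplications}

A \emph{$0/1$-polytope} in $\R^d$ is a set $\conv(V)$ with $V\subseteq\{0,1\}^d$. There are $2^{2^d}$ of them. For this family, $\log\log|\cP|=d$ is the dominant term of the bracket in \eqref{eqAKW}, so both savings of Theorem~\ref{thmMain} take effect.

\begin{cor}\label{corRandom}
There is a constant $c>0$ such that, if $d\ge3$ and $\ell^2m^4\le c\,2^d/\log d$, then at most $2^{2^{d-1}}$ of the $0/1$-polytopes in $\R^d$ have an extended formulation with $\ell$ LMIs of size $m$. In particular, a uniformly random $0/1$-polytope $P$ in $\R^d$ satisfies
\[
\sxc(P)\ge\sqrt[4]{\frac{c\,2^d}{\log d}}
\]
with probability at least $1-2^{-2^{d-1}}$.
\end{cor}

\begin{proof}
For $v\in\{0,1\}^d$, the $1$-norm distance to $v$ is an affine function on $[0,1]^d$. So if $v$ differs from every vertex of a non-empty $0/1$-polytope $P'$ in at least $t$ coordinates, then
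\begin{equation}\label{eqHamming}
\|x-v\|\ge t/\sqrt d\qquad\text{for all }x\in P'.
\end{equation}
As in \cite{AKW}, we may thus take $\rho=\sqrt d$ and $\Delta=1/\sqrt d$. Let $\cP$ consist of the $0/1$-polytopes of positive dimension that have a formulation of the given type. For $c\le1$ we have $\log\ell\le d$ and $\ell m\le\sqrt c\,2^{d/2}$. If $|\cP|\ge2$, then \eqref{eqMain} gives
\[
\log|\cP|=O\bigl((\ell^2m^4+d\ell m)\log d\bigr)=O(\sqrt c\,2^d).
\]
For small $c$, this is at most $2^{d-2}$. There are $2^d+1$ further $0/1$-polytopes with at most one point, and $2^{2^{d-2}}+2^d+1\le2^{2^{d-1}}$. For the last assertion, take $\ell=1$ and the largest admissible $m$. If no $m$ is admissible, only the $2^d+1$ trivial polytopes violate the bound.
\end{proof}

In the next example $\rho/\Delta$ is constant, and no logarithm remains in the semidefinite bound. Fix a set $X\subseteq\{0,1\}^d$ with $|X|\ge2^{d/6}$ whose points pairwise differ in at least $d/4$ coordinates. Such a set can be chosen greedily, since a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of $\{0,1\}^d$.

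\begin{cor}\label{corFew}
Let $2\le d\le N\le2^{d/12}$, and let $P$ be the convex hull of a uniformly random $N$-element subset of $X$. For a constant $c>0$, each of the inequalities
\[
\sxc(P)\ge c\sqrt[4]{dN}\qquad\text{and}\qquad\xc(P)\ge c\sqrt{\frac{dN}{\log\log N}}
\]
holds with probability at least $1-2^{-dN/24}$.
\end{cor}

\begin{proof}
There are $\binom{|X|}{N}\ge(|X|/N)^N\ge2^{dN/12}$ such polytopes. By \eqref{eqHamming}, we may take $\rho=\sqrt d$ and $\Delta=\sqrt d/4$. If more than $2^{dN/24}$ of the polytopes satisfy $\sxc(P)\le m$, then \eqref{eqMain} gives $dN=O(m^4+dm)$. If more than $2^{dN/24}$ of them satisfy $\xc(P)\le\ell$ for some $\ell\le N$, it gives $dN=O(\ell^2\log\log N+d\ell)$. Since $N\ge\sqrt{dN}$, both assertions follow.
\end{proof}

For the same family, \eqref{eqAKW} gives bounds of order $\sqrt[4]{N/\log N}$ and $\sqrt{N/\log N}$.

\section{Large families with small extended formulations}\label{secSharp}

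We now prove Theorem~\ref{thmSharp}, using the following standard facts. Linear equations in a formulation can be eliminated. LMIs can be padded to a larger size, and several can be merged into one block-diagonal LMI. For an $n\times n$ matrix $Y$, each of the conditions $\|Y\|\le t$ and $\|Y\|_*\le t$ can be expressed by one LMI of size $2n$, together with auxiliary variables and equations. Finally, given formulations of two non-empty bounded sets, one obtains a formulation of the convex hull of their union by homogenizing them with weights $\lambda$ and $1-\lambda$ and adding $0\le\lambda\le1$, as in \cite{Balas79}. Indeed, a solution of weight zero is a recession direction, which projects to $o$ by boundedness.

Let $\Sigma_n:=\conv\{e_1,\dots,e_n\}$. Our first building block approximates the product $xy^\top$ near the vertices of $\Sigma_n\times\Sigma_n$. It is the usual moment matrix; compare~\cite{LS91}.

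\begin{lem}\label{lemProduct}
For $x,y\in\Sigma_n$ and $Y\in\R^{n\times n}$, consider the LMI
\begin{equation}\label{eqMoment}
\begin{pmatrix}1&x^\top&y^\top\\x&\diag(x)&Y\\y&Y^\top&\diag(y)\end{pmatrix}\succeq0.
\end{equation}
For all $a,b\in[n]$, it is satisfied by $(x,y,Y)=(e_a,e_b,e_ae_b^\top)$, and it implies
\[
\|Y-e_ae_b^\top\|_*\le3(1-x_a)+3(1-y_b).
\]
\end{lem}

\begin{proof}
At the given point, the matrix is the outer product of $(1,e_a,e_b)$ with itself. If \eqref{eqMoment} holds, there are random vectors $\mathbf x,\mathbf y$ such that the matrix is the second moment matrix of $(1,\mathbf x,\mathbf y)$. Then $\E\|\mathbf x-e_a\|^2=2(1-x_a)$, $\E\|\mathbf y-e_b\|^2=2(1-y_b)$, and
\[
Y-e_ae_b^\top=\E(\mathbf x-e_a)(\mathbf y-e_b)^\top+(x-e_a)e_b^\top+e_a(y-e_b)^\top.
\]
In the norm $\|\cdot\|_*$, the three terms are bounded by $(1-x_a)+(1-y_b)$, by $2(1-x_a)$ and by $2(1-y_b)$, respectively.
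\end{proof}

The second building block selects a column of a matrix. Its error bound is linear in the distance to a vertex of the simplex, which is what will allow us to obtain polytopes.

\begin{lem}\label{lemSelect}
There is a set $\Gamma\subseteq\Sigma_n\times\R^{n\times n}\times\R^n$, described by an extended formulation with one LMI of size $38n$ and $2n$ linear inequalities, such that for every $h\in[n]$:
\begin{itemize}
\item[(a)] if $\|Z\|\le1$, then $(e_h,Z,Ze_h)\in\Gamma$;
\item[(b)] if $(z,Z,w)\in\Gamma$, then $\|Ze_h-w\|\le6(1-z_h)$.
\end{itemize}
\end{lem}

\begin{proof}
There are matrices $A_1,\dots,A_n\in\R^{36n\times n}$ such that, for $h\ne j$, all singular values of $A_h-A_j$ lie in $[1,3]$. To see this, take independent standard Gaussian matrices divided by $3\sqrt{2n}$. By (G3) with $t=2\sqrt n$, the probability that some pair fails is at most $n^2e^{-2n}<1$. Put
\[
U_j:=\begin{pmatrix}\id\\A_j\end{pmatrix}\in\R^{37n\times n},\qquad V_j:=\begin{pmatrix}-A_j&\id\end{pmatrix}\in\R^{36n\times37n},
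\]
so that $V_hU_j=A_j-A_h$. Let $\Gamma$ consist of those $(z,Z,w)$ with $z\in\Sigma_n$ for which there are $W\in\R^{37n\times n}$ and $R\in\cS^n$ with
\[
\begin{pmatrix}\sum_jz_jV_j^\top V_j&W\\W^\top&R\end{pmatrix}\succeq0
\]
and with $R_{jj}\le4(1-z_j)$ and $U_j^\top We_j=Ze_j-w$ for all $j\in[n]$.

For (a), choose vectors $b_j\in\R^{36n}$ with $(A_j-A_h)^\top b_j=Ze_j-Ze_h$, with $\|b_j\|\le2$ and with $b_h=o$. This is possible by the lower bound on the singular values. Let $B$ have the columns $b_j$, and put $W:=V_h^\top B$ and $R:=B^\top B$. The block matrix is then the Gram matrix of the columns of $\begin{pmatrix}V_h&B\end{pmatrix}$, and the other conditions hold by construction.

For (b), let $u\in\R^n$ be a unit vector. The LMI and the Cauchy--Schwarz inequality give
\[
\langle u,Ze_h-w\rangle^2=\bigl((U_hu)^\top We_h\bigr)^2\le R_{hh}\sum_jz_j\|(A_h-A_j)u\|^2\le36(1-z_h)^2.\qedhere
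\]
\end{proof}

Let $\Pi$ be a product of at most five simplices of the form $\Sigma_N$. For a vertex $v$ of $\Pi$ and $\xi\in\Pi$, put $\delta_v(\xi):=\langle v,v-\xi\rangle$. This is the sum, over the factors, of one minus the coordinate of $\xi$ selected by $v$. Let $f$ map the vertices of $\Pi$ to $\ball^n$. We say that a polytope $P\subseteq\Pi\times C_1\ball^n$ \emph{stores} $f$ if, for every vertex $v$,
\begin{equation}\label{eqStore}
(v,f(v))\in P\qquad\text{and}\qquad\|w-f(v)\|\le C_1\delta_v(\xi)\ \text{ for all }(\xi,w)\in P.
\end{equation}
Here $C_1\ge2$ is an absolute constant that is fixed in the next proof. Two maps $f,f'$ are \emph{$\sigma$-apart} if $\|f(v)-f'(v)\|\ge\sigma$ for some $v$.

\begin{lem}\label{lemStore}
There is an integer constant $C_0\ge2$ with the following property. Let $n,p\in\N$ with $np\ge2$, let $\sigma>0$, and let $\Pi:=\Sigma_n\times\Sigma_n\times\Sigma_p\times\Sigma_p\times\Sigma_n$. Then there are at least $(48\sigma)^{-p^2n^4}$ maps from the vertices of $\Pi$ to $\ball^n$ that are pairwise $\sigma$-apart, each of which is stored by a polytope having an extended formulation with $C_0p$ LMIs of size $C_0n$. If $n=1$, then $C_0p$ linear inequalities suffice.
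\end{lem}

\begin{proof}
\emph{The maps.}
On the $n^4$-dimensional space of linear maps $T:\R^{n\times n}\to\R^{n\times n}$, consider the norm
\[
\nu(T):=\max_{\|Y\|_*\le1}\|T(Y)\|=\max_{u_1,\dots,u_4\in\ball^n}u_3^\top T(u_1u_2^\top)u_4,
\]
and let $\cT$ be its unit ball. For $u_i,u'_i\in\ball^n$ we have
\[
\|u_1\otimes\dots\otimes u_4-u'_1\otimes\dots\otimes u'_4\|^2\le4\sum_i\|u_i-u'_i\|^2,
\]
so (G2) gives $\E\,\nu(g)\le8\sqrt n$. By Lemma~\ref{lemCover}(a) with $\theta=\frac13$, the volume of $\cT$ is at least half that of a Euclidean ball of radius $n^{3/2}/24$.

Choose a maximal subset $\cT_0\subseteq\cT$ in which any two members differ by at least $\sigma$ in one of the $n^3$ vectors $T(e_ae_b^\top)e_h$. The Euclidean balls of radius $\sigma n^{3/2}$ around its members cover $\cT$. Hence $|\cT_0|\ge\frac12(24\sigma)^{-n^4}\ge(48\sigma)^{-n^4}$. Every array $(T_{ij})_{i,j\in[p]}$ with entries in $\cT_0$ defines a map
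\[
f(e_a,e_b,e_i,e_j,e_h):=T_{ij}(e_ae_b^\top)e_h\in\ball^n,
\]
and these $|\cT_0|^{p^2}$ maps are pairwise $\sigma$-apart. Fix one of them.

\emph{A convex set that evaluates $f$.}
Let $S$ be the set of all $(\xi,w)\in\Pi\times\R^n$, where $\xi=(x,y,s,t,z)$, for which there are $Y_1,\dots,Y_p,Z\in\R^{n\times n}$ such that \eqref{eqMoment} holds for $Y:=\sum_iY_i$ and
\begin{align*}
\|Y_i\|_*&\le s_i&&\text{for all }i\in[p],\\
\Bigl\|Z-\sum_iT_{ij}(Y_i)\Bigr\|&\le2(1-t_j)&&\text{for all }j\in[p],\\
(z,Z,w)&\in\Gamma.
\end{align*}
This description uses $2p+2$ LMIs of size at most $38n$ and $O(n+p)$ linear inequalities. For $n=1$, we replace \eqref{eqMoment} by $Y=1$ and the last condition by $w=Z$. The conclusions of Lemmas~\ref{lemProduct} and~\ref{lemSelect} remain valid, and all constraints become linear.

Let $v=(e_a,e_b,e_i,e_j,e_h)$ and $E:=e_ae_b^\top$. Taking $Y_i=E$, $Y_{i'}=0$ for $i'\ne i$, and $Z=T_{ij}(E)$ shows that $(v,f(v))\in S$. For an arbitrary point of $S$ we have $\sum_{i'\ne i}\|Y_{i'}\|_*\le1-s_i$. With Lemma~\ref{lemProduct}, this gives
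\begin{align*}
\|Y_i-E\|_*&\le3(1-x_a)+3(1-y_b)+(1-s_i),\\
\|Z-T_{ij}(E)\|&\le2(1-t_j)+(1-s_i)+\|Y_i-E\|_*.
\end{align*}
Together with Lemma~\ref{lemSelect}(b), we arrive at
\begin{equation}\label{eqError}
\|w-f(v)\|\le6\,\delta_v(\xi)\qquad\text{for all }(\xi,w)\in S\text{ and all vertices }v.
\end{equation}
In particular, $\|w\|\le31$ on $S$.

\emph{Passing to a polytope.}
By Kashin's theorem~\cite{Kashin77}, $\R^{2n}$ has an $n$-dimensional subspace on which the $1$-norm is within constant factors of $\sqrt n\,\|\cdot\|$. A scaled section of the cross-polytope therefore gives a polytope $J$ with $31\ball^n\subseteq J\subseteq C_2\ball^n$ and $\xc(J)=O(n)$, where $C_2$ is a constant. Put
\[
P_0:=\{\xi\in\Pi:\delta_v(\xi)\ge\tfrac12\text{ for all vertices }v\}\times J.
\]
The condition on $\xi$ says that the largest coordinates of its five components sum to at most $\frac92$. Hence $\xc(P_0)=O(n+p)$, and $P_0$ is non-empty because $np\ge2$. Define the polytope
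\[
P:=\conv\bigl(P_0\cup\{(v,f(v)):v\text{ is a vertex of }\Pi\}\bigr).
\]
It stores $f$ with $C_1:=2(C_2+1)$. Indeed, the inequality in \eqref{eqStore} is a convex condition. It holds on $P_0$ by the choice of $C_1$, and at all points $(v',f(v'))$ by \eqref{eqError}.

We claim that $S\subseteq P$. Let $(\xi,w)\in S$, and choose $v$ minimizing $\delta:=\delta_v(\xi)$. If $\delta\ge\frac12$, the point lies in $P_0$. If $\delta=0$, it equals $(v,f(v))$ by \eqref{eqError}. Otherwise it lies on the segment between $(v,f(v))$ and
\[
(\xi',w'):=(v,f(v))+\frac1{2\delta}\bigl(\xi-v,\ w-f(v)\bigr).
\]
The coordinates of $\xi'$ selected by $v$ are at least $\frac12$, the others are non-negative, and each of the five components sums to one. Thus $\xi'\in\Pi$, and $v$ selects a largest coordinate in each component. It follows that $\delta_{v'}(\xi')\ge\delta_v(\xi')=\frac12$ for all vertices $v'$. Moreover, $\|w'\|\le4$ by \eqref{eqError}. So $(\xi',w')\in P_0$, which proves the claim.

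Consequently $P=\conv(P_0\cup S)$. Combining the formulations of $P_0$ and $S$, and collecting the $O(n+p)$ linear inequalities in diagonal LMIs when $n>1$, we obtain a formulation of the required size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmSharp}]
If $d<20$, then $\ell$ and $m$ are bounded, and the segments from $o$ to $j\eps e_1$ with $1\le j\le1/\eps$ form a suitable family. Assume from now on that $d\ge20$.

We first explain how stored maps give separated polytopes in $\ball^d$. Put $d_0:=\floor{d/10}$, so that $d_0-1\ge d/40$. By comparison of volumes, $\ball^{d_0-1}$ contains $2^d\ge\ell m$ points at pairwise distance at least $2^{-40}$. Lifting them to the sphere gives unit vectors $u_1,\dots,u_{\ell m}\in\R^{d_0}$ with pairwise inner products at most $1-\eta$, where $\eta>0$ is a constant. For $N\le\ell m$ and $x\in\Sigma_N$, put $\pi(x):=\sum_ax_au_a$. Then
\[
\|\pi(x)-\pi(e_a)\|\ge\langle u_a,u_a-\pi(x)\rangle\ge\eta(1-x_a).
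\]
If every factor of $\Pi$ has at most $\ell m$ vertices, we apply $\pi$ to each factor and obtain $\delta_v(\xi)\le\frac5\eta\|\pi(\xi)-\pi(v)\|$.

Let $n\le d/2$, let $P$ and $P'$ store maps $f$ and $f'$ with values in $\ball^n$, and let $\bar P,\bar P'$ be their images under $(\xi,w)\mapsto(\pi(\xi),w)$. As $5d_0+n\le d$, we may regard these as subsets of $(C_1+3)\ball^d$. For every vertex $v$, there is a point $(\xi,w)\in P'$ whose image lies within distance $\dist(\bar P,\bar P')$ of $(\pi(v),f(v))$. By \eqref{eqStore},
\[
\|f(v)-f'(v)\|\le\|f(v)-w\|+C_1\delta_v(\xi)\le\Bigl(1+\frac{5C_1}\eta\Bigr)\dist(\bar P,\bar P').
\]
After division by $C_1+3$, maps that are pairwise $\sigma$-apart thus give polytopes in $\ball^d$ at pairwise distance at least $c_1\sigma$, where $c_1>0$ is a constant. These polytopes inherit the extended formulations, and they have positive dimension if $\Pi$ does. We put $\sigma:=\eps/c_1$ and choose $\eps_0\le\frac14$ so small that $48\sigma\le\sqrt\eps$ for all $\eps\le\eps_0$.

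It now suffices to find one family for each of the terms $d\ell m$ and $\ell^2m^4$, and to take the larger of the two.

For the first term, let $\Pi:=\Sigma_{\ell m}$ and $n:=\floor{d/2}$. There are at least $\sigma^{-n\ell m}$ maps $f$ that are pairwise $\sigma$-apart. Each is stored by the simplex $\conv\{(e_a,f(e_a)):a\in[\ell m]\}$, whose $\ell m$ inequalities form $\ell$ diagonal LMIs of size $m$. This gives $\log|\cP|=\Omega(d\ell m\log(1/\eps))$.

For the second term, we use Lemma~\ref{lemStore}. If $m\ge2C_0^2$, take $p:=\ell$ and $n:=\floor{m/C_0^2}$, and merge the $C_0\ell$ LMIs in groups of $C_0$. If $m<2C_0^2$ and $\ell\ge2C_0$, take $p:=\floor{\ell/C_0}$ and $n:=1$. In both cases $np\ge2$, $n\le d/2$ and $n,p\le\ell m$. The formulations fit into $\ell$ LMIs of size $m$, and
\[
\log|\cP|\ge\tfrac12\,p^2n^4\log(1/\eps)=\Omega\bigl(\ell^2m^4\log(1/\eps)\bigr).
\]
In the remaining case $\ell^2m^4$ is bounded by a constant, and the first family suffices.
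\end{proof}

\end{document}
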